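# Recovering Finite-Alphabet Covariance Matrices with Bounded Variances from $\mathcal O(n)$ Noisy Quadratic Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the recovery of a covariance matrix $\Sigma\in\mathbb R^{n\times n}$ from $m$ measurements $y_i=a_i^T\Sigma a_i+w_i$, with $a_i\in[-1,1]^n$ and Gaussian noise $w_i$. Sparse-graph code designs use a number of measurements that grows with the number $K$ of non-zero off-diagonal entries. We show that this growth can be stopped near $K=n$ when the alphabet is finite and the variances are bounded. Suppose that the off-diagonal entries lie in a known alphabet with gap $\delta$, that the variances are at most $\nu\ge\delta$, and that $\kappa=\lceil4\nu^2/\delta^2\rceil\le n$. For constant $\sigma/\delta$, where $\sigma$ is the noise level, we give a random non-adaptive design with $m=\mathcal O(\kappa n)$. For each such matrix, it recovers all off-diagonal entries with high probability in expected time $\mathcal O(n^2(\kappa+\log^2n))$. No sparsity, rank or random-support assumption is made. If the alphabet contains $0$ and $\pm\delta$, the noise is non-zero, and $\kappa\le n^{1-\epsilon}$, we prove that $K$-sparse matrices require $\Omega(\min\{K,\kappa n\})$ measurements, even adaptively. The design is then order-optimal for $K\ge\kappa n$.**

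## I. Introduction

Quadratic measurements arise when a data stream is summarized by the energies of a few of its projections. Pedarsani, Lee and Ramchandran [1] used sparse-graph codes to recover a covariance matrix from such measurements. Their matrix has $K$ non-zero off-diagonal entries, placed uniformly at random and taking values in a finite alphabet. Their decoders use $\Theta(K)$ measurements without noise and $\Theta(K\log^2n)$ with noise. Each right node of their code reveals at most one entry, so this architecture cannot go below $K$.

Those decoders never use the fact that $\Sigma$ is positive semidefinite. We determine how much this fact is worth. For a fixed alphabet and bounded variances, $\mathcal O(n)$ noisy measurements and an efficient decoder suffice, even when $K$ is of order $n^2$.

We first review earlier work. Chen, Chi and Goldsmith [2] use convex programming with $\mathcal O(K\log(n^2/K))$ measurements for sparse matrices and $\mathcal O(nr)$ for rank $r$. Pagh's sketch [3] recovers sparse matrices from $K\,\mathrm{polylog}(n)$ rank-one measurements. Choi and Kim [4] identify a graph from $\mathcal O(K\log(n^2/K)/\log K)$ noiseless additive queries.

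For comparison, let $\Sigma=I+ZZ^T$, where $Z$ is $n\times\sqrt n$ and each row has two randomly placed entries $\pm1$. Then $K$ is of order $n^{3/2}$ and $ZZ^T$ has rank of order $\sqrt n$. All the bounds above are of order at least $n^{3/2}$, while ours is $\mathcal O(n)$.

It was known that such matrices carry little information. Alon and Klartag [5] showed that the inner products of $n$ vectors in the unit ball can be stored to accuracy $\epsilon$ in $\mathcal O(n\log n/\epsilon^2)$ bits. Their encoder is non-linear. Montealegre et al. [6] identify graphs of any hereditary class from short linear fingerprints, with a decoder that searches the whole class. Our contribution is an efficient decoder that works from the optimal order of noisy quadratic measurements. We know of no earlier decoder that does so.

The idea is to peel prediction errors in place of non-zero entries. Each row of $\Sigma$ is predicted from entries already decoded, using a perceptron that needs at most $\kappa$ updates [8]. The design does not know where the errors will fall. We therefore permute the variables at random and decode one anti-diagonal at a time, which spreads the errors evenly.

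Decoding anti-diagonals by sparse recovery, with rank-one measurements obtained by polynomial evaluation, is due to Forbes and Shpilka [7]. They use Gaussian elimination to recover low-rank matrices without noise. Separating buckets by a Fourier transform also appears in [3]. Our peeling stages adapt the forward algorithm of [1], with extra right nodes in the small stages in the spirit of [10].

**Notation and Paper Organization.** We write $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm. Section II gives the model and Section III the results. Section IV presents the design and decoder without noise, and Section V adds noise. Section VI proves the lower bound, and Section VII concludes. Three proofs are deferred to the Appendix.

## II. Problem Formulation

Let $0<\delta\le\nu$. Let $\mathcal X\subset[-\nu,\nu]$ be a known alphabet whose elements differ by at least $\delta$. It may contain $0$. Let $\mathcal C$ be the set of positive semidefinite $n\times n$ matrices $\Sigma=(\sigma_{ij})$ with $\sigma_{ii}\le\nu$ for all $i$ and $\sigma_{ij}\in\mathcal X$ for $i\ne j$. Put

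$$\kappa=\lceil4\nu^2/\delta^2\rceil .$$

Then $\kappa\ge4$ and $|\mathcal X|\le\sqrt\kappa+1$. The decoder knows $\nu$ but not the individual variances.

We observe $y_i=a_i^T\Sigma a_i+w_i$ for $1\le i\le m$, where the $w_i\sim N(0,\sigma^2)$ are independent. We require $a_i\in[-1,1]^n$, as holds for all designs in [1]. Without such a bound, the noise could be scaled away. The goal is to recover every off-diagonal entry exactly. Probabilities are over the design and the noise, for a fixed $\Sigma$. Time is counted in arithmetic operations on real numbers.

## III. Main Results

*Theorem 1:* Fix $0<\gamma<1/2$. Suppose that $n$ is large enough in terms of $\gamma$, that $\kappa\le n$, and that $\sigma\le\delta n^{1/2-\gamma}$. There is a random non-adaptive design with

$$m=\mathcal O(\kappa n/\gamma)$$

such that, for each $\Sigma\in\mathcal C$, the sweep algorithm below recovers all off-diagonal entries with probability $1-\mathcal O(1/n)$. Its expected running time is $\mathcal O(n^2(\kappa+\log^2n)/\gamma)$. The implied constants are absolute.

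*Theorem 2:* Suppose that $\{0,\pm\delta\}\subseteq\mathcal X$, $n\ge32$, $\kappa\le n$, $\sigma>0$ and $K\ge1$. Put $K_0=\min\{K,\lfloor\kappa n/128\rfloor\}$. Consider a scheme that finds, with probability at least $1/2$, the support of each $\Sigma\in\mathcal C$ having at most $K$ non-zero entries above the diagonal. If the scheme is non-adaptive, then

$$m\ge\frac{K_0\log(4n/\kappa)}{\log(1+4K_0\delta^2/\sigma^2)}.\tag{1}$$

If it is adaptive, then (1) holds with $K_0^2$ in place of $K_0$ in the denominator. Both statements hold even if the variances are known.

Comparing the theorems gives the following.

*Corollary 1:* Suppose that $\{0,\pm\delta\}\subseteq\mathcal X$. Let $m^*$ be the least number of measurements that recovers each matrix in $\mathcal C$ with probability at least $1/2$.

1) If $\sigma/\delta>0$ and $\epsilon>0$ are fixed and $\kappa\le n^{1-\epsilon}$, then $m^*=\Theta(\kappa n)$, with or without adaptivity.
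2) If $\kappa$ and $0<\gamma<1/2$ are fixed and $\sigma=\delta n^{1/2-\gamma}$, then for non-adaptive designs and large $n$, $m^*=\Theta(\kappa n/\gamma)$ with absolute constants.

**Remark** In the setting of part 1, Theorem 2 shows that no method beats linear scaling in $K$ on worst-case supports while $K\le\kappa n$. Beyond that point the cost stops growing. Our constants are very large, and our decoder is slower than those of [1] when $K\ll n^2$.

## IV. Noiseless Case

We first take $\sigma=0$, as a step toward Theorem 1. Throughout Sections IV and V, $n$ is large and $\kappa\le n$. Put

$$b=\lceil\log^2n/\kappa\rceil,\qquad t_0=\lceil n/(4b)\rceil,\qquad s=9b\kappa .$$

Then $b\le\log^2n$ and $\log^2n\le b\kappa\le2n$.

**Blocks and fronts.** Place the $n$ variables in $n$ positions by a uniformly random permutation. Each of the first $t_0$ and last $t_0$ positions forms a block by itself. Cut the other positions into consecutive blocks of size $b$, the last of which may be smaller.

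Let $B_1,\dots,B_T$ be the resulting sets of variables, in order, so that $n/b\le T\le2n/b$. Write $\beta(i)$ for the index of the block containing $i$, and $B_{<J}$ and $B_{\le J}$ for unions of initial blocks. For $2\le c\le2T$, *front* $c$ is

$$F_c=\{(i,j):i\ne j,\ \beta(i)+\beta(j)=c\}.$$

The *owner* of a pair $\{i,j\}$ is the endpoint in the later block. If the blocks are equal, it is the endpoint with the larger label.

**Predictor.** Let $Q$ be a set of variables, called *pivots*, each carrying a sign $\varepsilon_p$. For $j\notin Q$ put

$$f_Q(j)=\frac{\delta}{2\nu}\sum_{p\in Q}\varepsilon_p\sigma_{pj},$$

and define

$$\mathrm{Bad}(i,Q)=\{j\notin Q\cup\{i\}:|\sigma_{ij}-f_Q(j)|\ge\delta/2\}.$$

We define signed sets $Q_{i,J}\subseteq B_{<J}$ for all $i\notin B_{<J}$, starting from $Q_{i,1}=\emptyset$. For $i\notin B_{\le J}$, obtain $Q_{i,J+1}$ from $Q=Q_{i,J}$ as follows. While $\mathrm{Bad}(i,Q)$ meets $B_{\le J}$, add to $Q$ the smallest $j$ in the intersection, with the sign of $\sigma_{ij}-f_Q(j)$.

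Thus $Q_{i,J}$ depends on the permutation only through $B_1,\dots,B_{J-1}$, and

$$\mathrm{Bad}(i,Q_{i,J})\cap B_{<J}=\emptyset.\tag{2}$$

If $i$ owns $\{i,j\}$ and $j\in B_J$, the *prediction* of $\sigma_{ij}$ is the element of $\mathcal X$ nearest to $f_{Q_{i,J}}(j)$. It is correct unless $j\in\mathrm{Bad}(i,Q_{i,J})$.

The prediction uses only off-diagonal entries on earlier fronts. Indeed, let $c=\beta(i)+J$, so that $c\ge2J$. It uses entries $\sigma_{ip}$ with $p\in B_{<J}$, which lie on fronts before $c$. It also uses entries $\sigma_{pq}$ with $p\in B_{<J}$, $q\in B_{\le J}$ and $p\ne q$, which lie on fronts at most $2J-1$.

**Right nodes.** There is one stage for each power of two $r$, from $2^{\lceil\log_2s\rceil}$ down to $1$. Stage $r$ has

$$M_r=24(r+\lceil\log n\rceil)/p_0,\qquad p_0=2^{-18},$$

independent right nodes. There are $\mathcal O(\log n)$ stages and $s\ge\log^2n$, so the total number of right nodes is $M=\mathcal O(s)$.

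A right node is a pair $(U,V)$ of disjoint sets. Independently, each variable joins $U$ with probability $1/(4r)$, joins $V$ with probability $1/4$, and otherwise joins neither. The node carries $P$ independent *signatures* $(g,h)$. The vectors $g$ and $h$ are supported on $U$ and $V$ respectively, with independent uniform entries in $[-1,1]$. In this section $P=1$.

**Measurements.** For each signature we want all the numbers

$$z_c=\sum_{(i,j)\in F_c}g_ih_j\sigma_{ij}.$$

Let $\omega=e^{2\pi\sqrt{-1}/(2T)}$. For $0\le q<2T$, put $x_i=g_i\omega^{q\beta(i)}$ and $x'_j=h_j\omega^{q\beta(j)}$. Since $U$ and $V$ are disjoint, the diagonal of $\Sigma$ does not contribute, and

$$x^T\Sigma x'=\sum_{c=2}^{2T}z_c\,\omega^{qc}.\tag{3}$$

Splitting $x$ and $x'$ into real and imaginary parts expresses (3) through four real bilinear forms. Each is obtained from two measurements by

$$4\,u^T\Sigma v=(u+v)^T\Sigma(u+v)-(u-v)^T\Sigma(u-v).\tag{4}$$

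Here $u\pm v\in[-1,1]^n$, because $u$ and $v$ have disjoint supports. An inverse Fourier transform of (3) gives every $z_c$. The same right nodes therefore serve all fronts, and

$$m=16\,TPM=\mathcal O(P\kappa n).\tag{5}$$

**Sweep Algorithm** For $c=2,\dots,2T$, do the following.

1) Set $\hat\sigma_{ij}$ on $F_c$ to the predictions computed from the decoded fronts. Stop with failure if a pivot set would exceed size $\kappa$.

2) Visit the right nodes once each, stage by stage. At a node $(U,V)$, compute for each signature
$$e=z_c-\sum_{(i,j)\in F_c}g_ih_j\hat\sigma_{ij}.$$
A *candidate* is a triple $(i,j,x)$ with $(i,j)\in F_c\cap(U\times V)$ and $x\in\mathcal X\setminus\{\hat\sigma_{ij}\}$. It *passes* if $e=g_ih_j(x-\hat\sigma_{ij})$. If some candidate passes, take the first one and set $\hat\sigma_{ij}=\hat\sigma_{ji}=x$.

### A. Analysis of the Predictor

For $i\notin B_{<J}$, put $\mu(i,J)=|B_J\cap\mathrm{Bad}(i,Q_{i,J})|$. This bounds the number of wrong predictions that $i$ makes in block $J$. The first lemma is the perceptron argument of [8]. It is the only place in the upper bound where positive semidefiniteness is used.

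*Lemma 1:* Every $Q_{i,J}$ has at most $\kappa$ pivots. For each $i$, at most $\kappa$ indices $J<\beta(i)$ have $\mu(i,J)>0$.

*Proof:* Write $\sigma_{ij}=\langle u_i,u_j\rangle$ with $\|u_i\|^2\le\nu$. Put $\eta=\delta/(2\nu)$ and $v_Q=\eta\sum_{p\in Q}\varepsilon_pu_p$, so that $f_Q(j)=\langle v_Q,u_j\rangle$. Adding a pivot $j$ changes $\|u_i-v_Q\|^2$ by

$$-2\eta|\sigma_{ij}-f_Q(j)|+\eta^2\|u_j\|^2\le-\eta\delta+\eta^2\nu=-\frac{\delta^2}{4\nu}.$$

This non-negative quantity starts at no more than $\nu$, so at most $\kappa$ pivots are added. Each $J<\beta(i)$ with $\mu(i,J)>0$ adds at least one. ∎

**Remark** Lemma 1 explains why the cost can fall below $K$. Apply it with blocks of size one in the natural order. The entries $\sigma_{ij}$, $j<i$, are determined by the earlier rows, the signed pivots of row $i$, and the entries of row $i$ at those pivots. Hence $\mathcal C$ has at most $(2n|\mathcal X|+1)^{\kappa n}$ distinct off-diagonal parts.

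Now fix $\mathcal X$ and $\nu$, and let $2\kappa n\le K\le\frac12\binom n2$. There are at least $((n-1)/(4\kappa))^{2\kappa n}$ supports of size $K$, so only a vanishing fraction of them occur in $\mathcal C$. In this range, the uniform-support assumption of [1] cannot hold for covariance matrices with bounded variances.

The next two lemmas show that the errors are spread evenly.

*Lemma 2:* With probability $1-\mathcal O(1/n)$, we have $\mu(i,J)\le3$ for all $J$ and all $i\notin B_{<J}$.

*Proof:* See Appendix A. ∎

*Lemma 3:* With probability $1-\mathcal O(1/n)$, every front has at most $s$ wrongly predicted unordered pairs.

*Proof:* See Appendix B. ∎

### B. Analysis of the Sweep Algorithm

Call a right node a *singleton* on front $c$ if exactly one $(i,j)\in F_c\cap(U\times V)$ currently has $\hat\sigma_{ij}\ne\sigma_{ij}$. In that case the candidate $(i,j,\sigma_{ij})$ is *true*. All other candidates are *false*.

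The *ideal process* treats each front separately. It starts from the predictions computed from the true $\Sigma$, visits the right nodes in order, and makes a correction exactly when there is a true candidate. It does not depend on the signatures or on the noise.

*Lemma 4:* Fix a permutation for which the conclusions of Lemmas 2 and 3 hold. With probability $1-\mathcal O(1/n)$ over the sets $U,V$, the ideal process corrects every error on every front.

*Proof:* See Appendix C. ∎

Suppose that the ideal process succeeds, and that along it every true candidate passes and no false candidate does. By induction on $c$, the sweep algorithm then coincides with the ideal process, and so it succeeds.

It remains to examine the test. Condition on the permutation and on all the sets $U,V$, which fixes the ideal process. For a candidate $(i,j,x)$, let $D$ be the matrix on $U\times V$ that equals $\sigma_{ij}-x$ at $(i,j)$, equals $\Sigma-\hat\Sigma$ elsewhere on $F_c$, and is zero off $F_c$. Then

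$$e-g_ih_j(x-\hat\sigma_{ij})=g^TDh.\tag{6}$$

For a true candidate, $D=0$. For a false candidate, $D\ne0$, so $g^TDh\ne0$ almost surely. This settles the noiseless case.

## V. Noisy Case

We keep the blocks and right nodes, and set

$$P=\lceil25/\gamma\rceil,\qquad\tau=\delta n^{-\gamma/2}.$$

By (5), $m=\mathcal O(\kappa n/\gamma)$.

**Noisy Right Node Detection Algorithm** Estimate (3) from the noisy measurements, and let $\hat z_c$ be the real part of the inverse Fourier transform. Compute $e$ with $\hat z_c$ in place of $z_c$. A candidate passes if $|e-g_ih_j(x-\hat\sigma_{ij})|\le\tau$ for all $P$ signatures.

### A. Analysis of the Noisy Right Node Detection Algorithm

*Lemma 5:* Along the ideal process, with probability $1-\mathcal O(1/n)$, every true candidate passes and no false candidate passes.

*Proof:* By (4), each real bilinear form is measured with noise variance $\sigma^2/8$. The real and imaginary parts of (3) thus have independent errors of variance $\sigma^2/4$. So $\hat z_c-z_c$ is a centered Gaussian with variance

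$$\frac{\sigma^2}{8T}\le\delta^2n^{-2\gamma}\log^2n .$$

It exceeds $\tau$ in magnitude with probability at most $2\exp(-n^\gamma/(2\log^2n))$. By a union bound, all these errors are at most $\tau$ with probability $1-\mathcal O(1/n)$. On this event, (6) shows that true candidates pass. It also shows that a false candidate passes only if $|g^TDh|\le2\tau$ for all $P$ signatures.

Fix a false candidate. Every entry of $D$ is zero or a difference of two elements of $\mathcal X$, so $|D_{pq}|\ge\delta$ for some $p,q$. Put $\lambda=\delta n^{-\gamma/4}$. The randomness of $h_q$ alone gives $\Pr(|(Dh)_p|\le\lambda)\le\lambda/\delta$. For any $h$ with $|(Dh)_p|>\lambda$, the randomness of $g_p$ gives $\Pr(|g^TDh|\le2\tau)\le2\tau/\lambda$. Hence

$$\Pr(|g^TDh|\le2\tau)\le3n^{-\gamma/4}\le n^{-\gamma/5}.$$

All $P$ signatures satisfy this inequality with probability at most $n^{-5}$. Over all fronts and right nodes there are at most $n^2|\mathcal X|M=\mathcal O(n^4)$ candidates, and a union bound finishes the proof. ∎

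Lemmas 2–5 give the success probability in Theorem 1. We now bound the time.

For each row $i$, store $f_Q(j)$ for the non-pivots $j$ seen so far. Computing and rounding a new value costs $\mathcal O(\kappa)$. Adding a pivot, updating the stored values and rescanning them costs $\mathcal O(n)$. Prediction therefore costs $\mathcal O(\kappa n^2)$ in total. The Fourier transforms cost $\mathcal O(m\log n)$.

For each right node, bucket the pairs of $U\times V$ by front. Its tests on all fronts together cost $\mathcal O(P|\mathcal X||U||V|+Pn)$. In stage $r$ we have $\mathbb E[|U||V|]\le n^2/(16r)$, and $\sum_rM_r/r=\mathcal O(\log n)$. The expected cost of all tests is thus $\mathcal O(P\sqrt\kappa\,n^2\log n+Psn)$. Since $\sqrt\kappa\log n\le\kappa+\log^2n$, Theorem 1 follows.

## VI. Lower Bound

We use a theorem of Marcus, Spielman and Srivastava [12]: every graph of maximum degree at most $d$, where $d\ge2$, has a signing of its edges whose signed adjacency matrix has all eigenvalues at most $2\sqrt{d-1}$.

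Let $d=\lceil\kappa/16\rceil$. Then $16(d-1)\le\kappa-1<4\nu^2/\delta^2$, so $2\sqrt{d-1}\le\nu/\delta$. Every graph $G$ of maximum degree at most $d$ therefore has a signed adjacency matrix $A_G$ with

$$\Sigma_G=\nu I-\delta A_G\in\mathcal C .$$

For $d=1$ the graph is a matching, and this follows from $\nu\ge\delta$.

Let $\mathcal G$ be the set of such graphs on $[n]$ with exactly $K_0$ edges. To count them, add edges one at a time between vertices of degree less than $d$. At most $2K_0/d\le n/4$ vertices ever reach degree $d$. Each step thus has at least $\binom{\lceil3n/4\rceil}2-K_0\ge n^2/8$ choices, and

$$|\mathcal G|\ge\frac{(n^2/8)^{K_0}}{K_0!}\ge\left(\frac{16n}{\kappa}\right)^{K_0}.$$

Draw $G$ uniformly from $\mathcal G$, and draw independent uniform signs $\xi_1,\dots,\xi_n$. Let $\Sigma=\mathrm{diag}(\xi)\,\Sigma_G\,\mathrm{diag}(\xi)$. This matrix lies in $\mathcal C$ and has support $G$. Condition on the internal randomness of the scheme. By Fano's inequality and $K_0\ge1$,

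$$I(\Sigma;y)\ge\tfrac12\log|\mathcal G|-\log2\ge\tfrac12K_0\log(4n/\kappa).\tag{7}$$

After the known term $\nu\|a\|^2$ is removed, the signal in a measurement is

$$-2\delta\sum_{i<j}(A_G)_{ij}\,\xi_i\xi_j\,a_ia_j .$$

For a fixed $a$, its second moment is at most $4K_0\delta^2$, because the products $\xi_i\xi_j$ are orthonormal. The capacity bound for the Gaussian channel gives $I(\Sigma;y)\le\frac m2\log(1+4K_0\delta^2/\sigma^2)$. With (7), this proves (1).

For an adaptively chosen $a$, the signal is always at most $2K_0\delta$ in magnitude. By the chain rule, each measurement adds at most $\frac12\log(1+4K_0^2\delta^2/\sigma^2)$ to the mutual information. This completes the proof of Theorem 2.

For Corollary 1, take $K=\binom n2$. In part 1, the denominator of the adaptive bound is $\mathcal O(\log n)$, and $\log(4n/\kappa)\ge\epsilon\log n$. In part 2, the denominator of (1) is $(2\gamma+o(1))\log n$. Theorem 1 supplies both upper bounds.

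## VII. Conclusion

For a finite alphabet and bounded variances, positive semidefiniteness can replace sparsity in covariance recovery. Peeling the errors of a predictor gives an efficient decoder with $\mathcal O(\kappa n)$ noisy measurements, and this order is optimal under the conditions of Corollary 1. Two questions remain. One is the best constant in front of $\kappa n$. The other is whether the same number of measurements allows decoding in time nearly linear in $K+n$.

## Appendix

### A. Proof of Lemma 2

The claim is trivial for blocks of size one. We may therefore assume $b\ge2$, which implies $\kappa<\log^2n$.

We begin with an Occam argument [9]. There are at most $n(2n+1)^\kappa=e^{\mathcal O(\log^3n)}$ pairs $(i,Q)$ in which $Q$ is a signed set of size at most $\kappa$. For each such pair, $\mathrm{Bad}(i,Q)$ is a fixed set. If it has at least $\log^6n$ elements, it misses the first $t_0$ positions with probability at most

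$$\exp(-t_0\log^6n/n)\le\exp(-\tfrac14\log^4n).$$

So, with probability $1-\mathcal O(1/n)$, every such set that misses those positions has fewer than $\log^6n$ elements. By Lemma 1 and (2), this applies to $\mathrm{Bad}(i,Q_{i,J})$ whenever $|B_J|\ge2$.

Now fix $i$ and a block index $J$ with $|B_J|\ge2$. Condition on $B_1,\dots,B_{J-1}$, with $i\notin B_{<J}$. This fixes $\mathrm{Bad}(i,Q_{i,J})$. The block $B_J$ is a uniform subset, of size at most $b$, of the remaining variables, and there are at least $t_0$ of these. If the bad set has fewer than $\log^6n$ elements, then

$$\Pr(\mu(i,J)\ge4)\le\left(\frac{b\log^6n}{t_0}\right)^4\le\left(\frac{4\log^{10}n}{n}\right)^4.$$

A union bound over at most $n^2$ pairs $(i,J)$ completes the proof. ∎

### B. Proof of Lemma 3

We use [11, Proposition 1.1]. If $(\alpha_{ix})$ is a square array with entries in $[0,1]$, $\pi$ is a uniform permutation, and $X=\sum_i\alpha_{i\pi(i)}$, then for $t>0$,

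$$\Pr(|X-\mathbb EX|\ge t)\le2\exp\left(-\frac{t^2}{4\mathbb EX+2t}\right).$$

Fix $c$ and condition on the blocks $B_J$ with $J<c/2$. The remaining variables fill the remaining positions by a uniform bijection $\pi$. For a remaining variable $i$, and a remaining position $x$ in block $I$, put

$$\alpha_{ix}=\begin{cases}\frac13\min\{\mu(i,c-I),3\}&\text{if }c/2<I<c,\\0&\text{otherwise.}\end{cases}$$

This array is determined by the conditioning, since $c-I<c/2$. By Lemma 1, each row has non-zero entries in at most $\kappa$ blocks. Each row sum is thus at most $b\kappa$, and so $\mathbb EX\le b\kappa$. Taking $t=b\kappa\ge\log^2n$ gives

$$\Pr(X\ge2b\kappa)\le2e^{-(\log^2n)/6}.$$

On the event of Lemma 2, front $c$ has at most $3X$ wrong pairs joining different blocks. If $c$ is even, it has at most $3b$ further wrong pairs inside $B_{c/2}$. When $X<2b\kappa$, the total is at most $6b\kappa+3b\le s$. A union bound over the fronts completes the proof. ∎

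### C. Proof of Lemma 4

Fix a front, and let $W$ be the graph of pairs on it that are currently wrong. The ideal process only removes edges from $W$. Initially $|W|\le s$, and every vertex owns at most three edges.

At most $2|W|/13$ vertices have degree at least $13$, and they own at most $6|W|/13$ edges. Hence at least half of the edges of $W$ have an endpoint of degree at most $12$.

Consider a right node of stage $r$, visited when $r/2<|W|\le r$. Take an edge $\{i,j\}$ in which $i$ has degree at most $12$. The node is a singleton for this edge if all of the following hold:

- $i\in U$ and $j\in V$;
- the other neighbors of $i$ lie in neither set;
- no other non-isolated vertex of $W$ lies in $U$.

These conditions concern distinct variables. They hold together with probability at least

$$\frac1{4r}\cdot\frac14\cdot2^{-11}\left(1-\frac1{4r}\right)^{2r}\ge\frac{2^{-16}}r.$$

There are more than $r/4$ such edges, and their events are disjoint. Given the past, the node therefore removes an edge with probability at least $p_0=2^{-18}$.

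Suppose that stage $r$ starts with $|W|\le r$. The probability that it ends with $|W|>r/2$ is at most

$$\Pr(\mathrm{Bin}(M_r,p_0)<r)\le e^{-p_0M_r/8}\le n^{-3},$$

by the Chernoff bound. If no stage fails, then $|W|\le1/2$ after stage $r=1$, so $W$ is empty. A union bound over at most $2n$ fronts and $\mathcal O(\log n)$ stages completes the proof. ∎
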